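\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\Cl}{\mathcal{E}}
\newcommand{\Ent}{\mathcal{E}_{\mathrm{ent}}}
\newcommand{\Rk}{\mathcal{E}_{\mathrm{rank}}}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu }
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}

\begin{document}
\title{Inequalities for entropies and smooth manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen translated linear inequalities for entropies into statements about dimensions of projections, and refuted every false inequality by a Cantor-type set. We study how smooth such a counterexample can be when each variable is represented by a block of real coordinates. It can always be a $C^1$ manifold, but not always a $C^2$ manifold. The class of inequalities (in any number of variables) that are true for $C^k$ manifolds grows strictly with $k$, from the entropy inequalities for $k=1$ to the real rank inequalities for $k=\infty$. A balanced inequality that is false for entropies, such as Ingleton's, has a $C^k$ counterexample for every finite~$k$.
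\end{abstract}

\section{Introduction}

\subsection*{Entropies and dimensions}

Let $h$ be a real function on the non-empty subsets of $[m]=\{1,\ldots,m\}$. We write a linear inequality for $h$ as $L(h)\le R(h)$, where
\[
L(h)=\sum_{I\in\mathcal I}\lambda_I h(I),\qquad R(h)=\sum_{J\in\mathcal J}\mu_J h(J),
\]
the families $\mathcal I\ne\varnothing$ and $\mathcal J$ are disjoint, and all the coefficients are positive. Random variables $\xi_1,\ldots,\xi_m$ with finite ranges give one such function, the entropy $H(\xi_I)$ of the sub-tuple indexed by $I$ (logarithms are binary). Let $\Ent$ be the class of inequalities, for all $m$, that are always true for entropies.

Shen~\cite{shen} found a geometric description of $\Ent$. Consider a set
\[
S\subset \R^{e_1}\times\ldots\times\R^{e_m},
\]
and let $S_I$ be its projection onto the blocks of coordinates listed in $I$. We say that $S$ \emph{satisfies} the inequality $L\le R$ if for all non-negative $a_I$ such that
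\begin{equation}\label{hyp}
\sum_{J\in\mathcal J}\mu_J\dim_p S_J\le\sum_{I\in\mathcal I}\lambda_I a_I
\end{equation}
one can split $S$ into parts $S^I$ (for $I\in\mathcal I$) with $\dim_H S^I_I\le a_I$. Here $\dim_p$ and $\dim_H$ are the packing and Hausdorff dimensions. Shen proved that an inequality belongs to $\Ent$ if and only if all sets satisfy it. (He takes $e_i=1$. To allow larger blocks, apply his Theorem~1 to $e_1+\ldots+e_m$ variables.)

His counterexamples to the inequalities outside $\Ent$ are totally disconnected sets defined by restrictions on digits. We ask how far this half of the characterization can be improved: could the counterexample be a manifold, and how many derivatives could it have?

\subsection*{Inequalities for ranks}

The simplest manifolds are linear subspaces, and they are not enough. Subspaces $V_1,\ldots,V_m$ of a finite-dimensional real vector space $V$ have a \emph{rank function} $r(I)=\dim\sum_{i\in I}V_i$. The functions $I\mapsto\dim S_I$ for linear $S$ are exactly these rank functions. Indeed, given $S$, we let $V_i\subset S^*$ be spanned by the coordinates of the $i$th block; given $V_1,\ldots,V_m$, we let $S$ be the image of the restriction map $V^*\to V_1^*\times\ldots\times V_m^*$.

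Let $\Rk$ be the class of inequalities true for all real rank functions. It is strictly larger than $\Ent$ (see~\cite{hrsv}). For example, Ingleton's inequality~\cite{ingleton}
\begin{multline}\label{ingleton}
h(1)+h(2)+h(34)+h(123)+h(124)\\ \le h(12)+h(13)+h(14)+h(23)+h(24)
\end{multline}
is true for ranks and false for entropies. This inequality is \emph{balanced}: for every $i$ we have $\sum_{I\ni i}\lambda_I=\sum_{J\ni i}\mu_J$. Balanced inequalities determine the entire class $\Ent$. As Chan~\cite{chan} showed, every inequality in $\Ent$ is the sum of a balanced one from $\Ent$ and a non-negative combination of the inequalities $H(\xi_{[m]\setminus\{i\}})\le H(\xi_{[m]})$.

\subsection*{Manifolds and Sard's theorem}

By a \emph{$C^k$ manifold}, where $1\le k\le\infty$, we mean a non-empty embedded $C^k$ submanifold $S$ of $\R^{e_1}\times\ldots\times\R^{e_m}$; its dimension $d$ and the block sizes $e_i$ are arbitrary. The tangent space at a point $s\in S$ defines a rank function $r_s(I)=\dim (T_sS)_I$. Some $r_s(I)$ coordinates from the blocks in $I$ form a submersion at $s$, so
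\begin{equation}\label{tangent}
r_s(I)\le\dim_H S_I .
\end{equation}
A bound in the other direction comes from Federer's version of Sard's theorem~\cite[3.4.3]{federer} (see also~\cite{moreira}). It says that for integers $0\le\nu<d$ and $k\ge1$, a $C^k$ map from an open subset of $\R^d$ to a Euclidean space sends the points where its derivative has rank at most $\nu$ to a set of zero Hausdorff measure in dimension $\nu+(d-\nu)/k$. Using countably many charts, we get
\begin{equation}\label{sard}
\dim_H\{s\in S\colon r_s(I)\le\nu\}_I\le\nu+\frac{d-\nu}{k}.
\end{equation}
This is also true for $\nu=d$, and for $k=\infty$ (with $1/\infty=0$).

The second term in~\eqref{sard} cannot be omitted. Constructions that show this go back to Whitney~\cite{whitney}; for example, Kaufman~\cite{kaufman} found a $C^1$ map of a cube onto a square whose rank is everywhere at most~$1$. These examples make one image large. Our counterexamples use the same idea, but have to control all $2^m-1$ projections of one manifold, from above and from below.

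Let $\Cl_k$ be the class of inequalities, for all $m$, that are satisfied by all $C^k$ manifolds. Our main result is that
\[
\Ent=\Cl_1\subsetneq\Cl_2\subsetneq\Cl_3\subsetneq\ldots\subsetneq\Cl_\infty=\Rk ,
\]
while all the classes $\Cl_k$ with finite $k$ contain the same balanced inequalities. We know of no earlier study of these classes. The recent dimension inequalities of Fraser~\cite{fraser} extend the subject in another direction: they bound the dimension of a set, with no smoothness assumed, in terms of its images under linear maps or $C^2$ submersions.

Section~\ref{examples} explains the basic construction and applies it to matroids, where the difference between $C^1$ and $C^2$ is visible already in $\R^7$. Section~\ref{general} extends the construction to arbitrary random variables. In Section~\ref{equivalence} we identify $\Cl_1$ and $\Cl_\infty$, and show that the largest relative violation of Ingleton's inequality by $C^k$ manifolds has order $1/k$. The strict inclusions are proved in Section~\ref{hierarchy}.

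\section{Manifolds with given dimensions: examples}\label{examples}

A counterexample needs large projections that cannot be destroyed by splitting. We say that $S$ \emph{realizes} a function $h$ \emph{with error} $\varepsilon$ if
\begin{itemize}
\item[(R1)] $\dim_p S_I\le h(I)+\varepsilon$ for all $I$;
\item[(R2)] whenever $S$ is a union of finitely many sets, one of these sets, $X$, has $\dim_H X_I\ge h(I)-\varepsilon$ for all $I$ at once.
\end{itemize}
If no error is mentioned, then $\varepsilon=0$. For instance, a linear subspace $S$ realizes its rank function: one of the parts has positive outer Lebesgue measure in $S$, and then each projection of this part has positive outer measure in the corresponding subspace $S_I$.

\subsection*{Example 1: operations on digits}

An operation such as digitwise addition modulo~$2$ is discontinuous. It can be made $k$ times differentiable if we leave gaps between the possible inputs and write the output digits $k$ times further from the point. This is the idea of the Whitney--Kaufman examples; we need a version where the gaps cost nothing in dimension.

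Fix integers $N\ge2$ and $k\ge1$. Let $\Sigma=\{0,\ldots,N-1\}$ and
\[
\delta_n=3^{-n}N^{-n(n+1)/2},\qquad \rho_n=N^{-2n}\delta_n^k\qquad(n\ge0).
\]
We define sets $K_n$ consisting of closed intervals of length $\delta_n$, starting with $K_0=[0,1]$. Cut each interval of $K_{n-1}$ into $N^n$ equal \emph{cells of level} $n$, labelled from left to right by the $n$-digit words. The middle thirds of these cells form $K_n$. Let $K=\bigcap_n K_n$.

Cut an infinite sequence $\omega$ of digits into consecutive words of lengths $1,2,3,\ldots$, and let $\omega[n]$ be the $n$th word read as an $N$-ary integer. We use two encodings of $\omega$:
\[
\alpha(\omega)=\sum_{n\ge1}(3\omega[n]+1)\delta_n,\qquad
\beta(\omega)=\sum_{n\ge1}\omega[n]\rho_n .
\]
The first one is a bijection onto $K$: the words are the labels of the cells that contain $\alpha(\omega)$. If $\omega$ and $\omega'$ first differ in the $n$th word, then
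\[
\delta_n\le|\alpha(\omega)-\alpha(\omega')|\le\delta_{n-1},\qquad
\rho_n/2\le|\beta(\omega)-\beta(\omega')|\le\rho_{n-1}.
\]
(For $\beta$, note that $N^j\rho_j\le\rho_{j-1}/3$, so $\sum_{j>n}N^j\rho_j\le\rho_n/2$.) Therefore, if the longest common prefix of $\omega$ and $\omega'$ has $\ell$ digits, then
\begin{equation}\label{dist}
|\alpha(\omega)-\alpha(\omega')|=N^{-\ell+O(1+\sqrt\ell)},\qquad
|\beta(\omega)-\beta(\omega')|=N^{-k\ell+O(1+\sqrt\ell)}.
\end{equation}

Choose a \emph{cutoff}, i.e., a $C^\infty$ function $\chi\colon\R\to[0,1]$ that equals $1$ on $[0,1]$ and has compact support in $(-1,2)$. On every cell $[q-\delta_n,q+2\delta_n]$ of level $n$ let $\varphi_n(x)=\chi((x-q)/\delta_n)$, and let $\varphi_n=0$ outside $K_{n-1}$. The function $\varphi_n$ is smooth, equals $1$ on $K_n$, and vanishes near the endpoints of the cells of level $n$.

Now take any operation $c\colon\Sigma^d\to\Sigma$. If all the coordinates of $t\in\R^d$ are interior points of cells of level $n$, apply $c$ digitwise to the $d$ labels and read the result as an integer $c_n(t)<N^n$. Otherwise let $c_n(t)=0$. Define
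\begin{equation}\label{series}
f(t)=\sum_{n\ge1}\rho_n\,c_n(t)\,\varphi_n(t_1)\cdots\varphi_n(t_d).
\end{equation}
The $n$th term is smooth, since $c_n$ is locally constant near the support of the product. Its derivatives of order at most $k$ are $O(\rho_nN^n\delta_n^{-k})=O(N^{-n})$. So $f$ is a $C^k$ function, and it vanishes outside $[0,1]^d$. Using $\alpha$ in every coordinate, we identify a point $t\in K^d$ with a sequence $b^1b^2\ldots$ of elements of $\Sigma^d$. Then
\begin{equation}\label{onK}
f(t)=\beta\bigl(c(b^1)\,c(b^2)\ldots\bigr)\qquad\text{for } t\in K^d.
\end{equation}

\begin{proposition}\label{digits}
Let $D\subset[d]$, and let $f_1,\ldots,f_e$ satisfy~\eqref{onK} for some operations $c^1,\ldots,c^e$. Put
\[
\Phi(t)=\langle t_D,f_1(t),\ldots,f_e(t)\rangle,\qquad y(b)=\langle b_D,c^1(b),\ldots,c^e(b)\rangle .
\]

\textup{(a)} If $y$ takes at most $N^u$ values on $\Sigma^d$, then
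$\dim_p\Phi(K^d)\le \frac1k u+(1-\frac1k)\#D$.

\textup{(b)} Assume that under some distribution on $\Sigma^d$ each value of $y(b)$ has probability at most $N^{-u}$, and each value of $b_D$ has probability at most $N^{-v}$. If $X\subset K^d$ has positive outer measure with respect to the corresponding product measure, then
$\dim_H\Phi(X)\ge\frac1k u+(1-\frac1k)v$.
\end{proposition}

\begin{proof}
Define the \emph{$\ell$-type} of a point of $K^d$ as the tuple
\[
\langle y(b^1),\ldots,y(b^\ell),\,b_D^{\ell+1},\ldots,b_D^{k\ell}\rangle .
\]
It records the first $k\ell$ digits of each $t_j$ with $j\in D$, and the first $\ell$ digits encoded by each $f_i(t)$. By~\eqref{dist}, the distance between the $\Phi$-images of two points is at most $N^{-k\ell+o(\ell)}$ if their $\ell$-types coincide, and at least $N^{-k\ell-o(\ell)}$ otherwise.

In case (a) there are at most $N^{\ell u+(k-1)\ell\#D}$ types. This bounds the upper box dimension of $\Phi(K^d)$, and hence its packing dimension.

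In case (b) let $\kappa$ be the claimed bound; we may assume that $\kappa>0$. Every $\ell$-type has measure at most $N^{-k\ell\kappa}$. If a set has diameter at most $\eta$, its preimage in $K^d$ lies within one $\ell$-type, where $k\ell=(1-o(1))\log_N(1/\eta)$ as $\eta\to0$. So this preimage has outer measure at most $\eta^{\kappa-o(1)}$. If $\dim_H\Phi(X)<\kappa'<\kappa$, we can cover $\Phi(X)$ by sets of diameters at most $\eta_i$ with arbitrarily small $\sum\eta_i^{\kappa'}$, and then $X$ is a null set.
\end{proof}

\subsection*{Example 2: matroids}

In this example all the blocks have size $1$, as in~\cite{shen}. The seven non-zero linear forms on $\F_2^3$ define the Fano matroid, which is not representable over $\R$. The following statement shows that its rank function is realized by a three-dimensional $C^1$ manifold in $\R^7$, and by no $C^2$ manifold in $\R^7$.

\begin{proposition}\label{matroid}
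Let $h$ be the rank function of a matroid on $[m]$.

\textup{(a)} If the matroid is representable over a finite field, then $h$ is realized by a $C^1$ manifold in $\R^m$.

\textup{(b)} The function $h$ is realized by a $C^2$ manifold in $\R^m$ if and only if the matroid is representable over $\R$.
\end{proposition}

\begin{proof}
Let $d=h([m])$; we may assume that $d>0$.

(a) Represent the elements by linear forms $c^1,\ldots,c^m$ on $\F^d$, where $\F$ is the finite field. After renumbering and a change of basis, the first $d$ forms are the coordinates. Let $C_i\subset[d]$ be the set of variables that occur in $c^i$. Take $k=1$ and $N=\#\F$, and identify $\F$ with $\Sigma$ (zero with zero). For $i>d$ define $f_i$ by~\eqref{series} for the operation $c^i$, \emph{using only the variables in} $C_i$. The manifold $S$ is the graph that consists of the points
\[
x(t)=\langle t_1,\ldots,t_d,f_{d+1}(t),\ldots,f_m(t)\rangle,\qquad t\in\R^d .
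\]
For uniformly random $b\in\F^d$ the tuple $\langle c^i(b)\colon i\in I\rangle$ takes $N^{h(I)}$ equiprobable values. So Proposition~\ref{digits}(a) gives $\dim_p x_I(K^d)\le h(I)$. Proposition~\ref{digits}(b) gives (R2), since in any finite splitting of $S$ some part has a preimage of positive outer measure in $K^d$.

We still have to prevent the points outside $K^d$ from enlarging the projections. For that we give each $f_i$ its own cutoff $\chi_i$, equal to $1$ within distance $i/(m+2)$ from $[0,1]$ and equal to $0$ at distance $(i+1)/(m+2)$ or more. Denote the resulting functions $\varphi_n$ by $\varphi_{n,i}$. Say that $(n',i')$ is \emph{deeper} than $(n,i)$ if $n'>n$, or if $n'=n$ and $i'<i$. In both cases
\begin{equation}\label{nested}
\varphi_{n,i}=1\quad\text{at all points where}\quad\varphi_{n',i'}\ne0 .
\end{equation}

Fix $J\subset[m]$. For a point $t\in\R^d$ let
\[
P=\{j\colon t_j\in K\},\qquad J_0=\{i\in J\colon C_i\subset P\},\qquad J_1=(J\cap[d])\setminus P .
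\]
Every $i\in J\setminus(J_0\cup J_1)$ exceeds $d$, and the series for $f_i(t)$ has only finitely many non-zero terms. Put such an $i$ into a set $J_2$ if one of these non-zero terms has a factor $\varphi_{n,i}(t_j)\ne1$ with $j\notin J_1$, and fix such $n=n(i)$ and $j=j(i)\in C_i$. Note that $j(i)\notin P$.

For $i\in J\setminus(J_0\cup J_1\cup J_2)$ the value $f_i(t)$ is a finite rational combination of products of factors $\varphi_{n,i}(t_j)$ with $j\in J_1$. There are countably many such expressions, and each is a Lipschitz function of $t_{J_1}$. Also $x_{J_0}(t)\in x_{J_0}(K^d)$, since these coordinates depend only on $t_P$. So $x_J(t)$ belongs to a Lipschitz image of $x_{J_0}(K^d)\times\R^{J_1\cup J_2}$, and countably many such images suffice for all $t$. The packing dimension of this image is at most
\[
h(J_0)+\#J_1+\#J_2 .
\]

To get (R1), we check that this number does not exceed $h(J)$. Start with the forms in $J_0$, add those in $J_1$, and then add the elements $i\in J_2$ in the order of their pairs $(n(i),i)$, the deepest first. Each added form contains a variable absent from all the previous ones, so it increases the rank. For $J_1$ this is clear. For $i\in J_2$ the new variable is $j(i)$. It is not in $P\cup J_1$. If it belonged to $C_{i'}$ for an earlier $i'\in J_2$, then $\varphi_{n(i'),i'}(t_{j(i)})$ would be a factor of a non-zero term, and~\eqref{nested} would give $\varphi_{n(i),i}(t_{j(i)})=1$, contrary to the choice of $j(i)$.

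(b) A real matroid is realized by a linear subspace. Conversely, let a $C^2$ manifold $S\subset\R^m$ realize $h$; its dimension is then $d$. Split $S$ into finitely many parts according to the function $r_s$, and let $r$ be this function on the part given by (R2). It is the rank function of a real matroid of rank $d$. If $I$ is a basis for $h$, then~\eqref{sard} gives $d\le r(I)+(d-r(I))/2$, so $r(I)=d$. For any other $d$-element set $I$, we get $r(I)\le h(I)<d$ from~\eqref{tangent} and (R1). So the two matroids have the same bases.
\end{proof}

\section{Manifolds with given dimensions: general statement}\label{general}

In Example~2 a basis of the matroid provided the parameters of the manifold. A tuple of random variables usually has no basis, but hash values of the variables can play this role. For a tuple $\xi_1,\ldots,\xi_m$ and an integer $k\ge1$ let
\begin{equation}\label{hk}
u_i=H(\xi_i\cnd\xi_1,\ldots,\xi_{i-1}),\qquad
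h_k(I)=\frac1k\,H(\xi_I)+\Bigl(1-\frac1k\Bigr)\sum_{i\in I}u_i .
\end{equation}
The chain rule gives $\sum_{i\in I}u_i\le H(\xi_I)$, with equality for $I=[m]$. Hence
\begin{equation}\label{between}
\sum_{i\in I}u_i\le h_k(I)\le H(\xi_I),\qquad h_k([m])=H(\xi_{[m]}).
\end{equation}

\begin{theorem}\label{construction}
Let $\xi_1,\ldots,\xi_m$ be random variables with finite ranges, and let $1\le k<\infty$. For every positive integer $w$ there is a $C^k$ manifold, with block sizes depending on $w$, that realizes $wh_k$ with error $o(w)$ as $w\to\infty$. Up to the order of coordinates, it is the graph of a compactly supported $C^k$ map on $\R^d$, where $d=wH(\xi_{[m]})+o(w)$.
\end{theorem}

\begin{proof}
\textbf{1}. We first pass to a uniform distribution, following Chan and Yeung~\cite{chan-yeung}. Consider the sequences of $w$ values of the tuple $\xi_{[m]}$ in which each value occurs a prescribed number of times, equal to $w$ times its probability up to $O(1)$. They form a set $A\subset U_1\times\ldots\times U_m$, where $U_i$ is the set of sequences of $w$ values of $\xi_i$. Permutations of the $w$ positions act transitively on $A$, so for each $I$ all the fibres of the projection $A\to A_I$ have the same size. By Stirling's formula,
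\[
\log\#A_I=wH(\xi_I)+o(w).
\]
It follows that every element of $A_{[i-1]}$ has exactly $M_i=\#A_{[i]}/\#A_{[i-1]}$ extensions in $A_{[i]}$ (we let $\#A_{[0]}=1$), and $\log M_i=wu_i+o(w)$.

\textbf{2}. Next we use random hashing, as in the Slepian--Wolf theorem~\cite{slepian-wolf}. Let $d_i=\lceil\log(2mM_i)\rceil$ and $d=\sum_i d_i$, so $d=\log\#A+O(1)$. Take uniformly random functions $g_i\colon U_i\to\{0,1\}^{d_i}$. Call $a\in A$ \emph{bad} if for some $i$ there is $a_i'\ne a_i$ with
\[
\langle a_1,\ldots,a_{i-1},a_i'\rangle\in A_{[i]}\quad\text{and}\quad g_i(a_i')=g_i(a_i).
\]
This happens with probability at most $\sum_i M_i2^{-d_i}\le1/2$. Fix the functions $g_i$ so that at least half of the elements are good. The map $g(a)=\langle g_1(a_1),\ldots,g_m(a_m)\rangle$ is injective on good elements: look at the first coordinate where two of them differ. So the good elements have an image $B\subset\{0,1\}^d$ with
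\[
\#B\ge\#A/2\ge2^{d-O(1)}.
\]
Let $D_i\subset[d]$ be the positions occupied by the $i$th hash value, and let $D_I=\bigcup_{i\in I}D_i$. Then
\begin{equation}\label{DI}
\#D_I=w\sum_{i\in I}u_i+o(w).
\end{equation}

\textbf{3}. Now we make the decoding of hash values smooth. Encode the elements of $U_i$ by binary strings of equal length. For $b=g(a)$ with good $a$, let $c^i(b)$ be the code of $a_i$. For $b\notin B$, let it be the all-zero string. Apply~\eqref{series} with $N=2$ to every bit of every $c^i$, this time using all $d$ variables and one common cutoff. We get vector-valued $C^k$ functions $f_1,\ldots,f_m$ on $\R^d$. Let
\[
x_i(t)=\langle t_{D_i},f_i(t)\rangle,\qquad S=\{\langle x_1(t),\ldots,x_m(t)\rangle\colon t\in\R^d\}.
\]
Each parameter $t_j$ appears as a coordinate in exactly one block, so $S$ is the graph of $f=\langle f_1,\ldots,f_m\rangle$.

Apply Proposition~\ref{digits} to $\Phi=x_I$. The corresponding $y(b)$ consists of $b_{D_I}$ and the strings $c^i(b)$ for $i\in I$. If $b=g(a)$ with good $a$, then $y(b)$ and $a_I$ determine each other. So $y$ takes at most $\#A_I+2^{\#D_I}$ values on $\{0,1\}^d$. By~\eqref{between} and~\eqref{DI} this is $2^{wH(\xi_I)+o(w)}$, and therefore
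\[
\dim_p x_I(K^d)\le wh_k(I)+o(w).
\]
For uniformly random $b\in B$, each value of $y(b)$ has probability at most $2/\#A_I$, and each value of $b_{D_I}$ has probability at most $2^{d-\#D_I}/\#B\le2^{-\#D_I+O(1)}$. So every $X\subset K^d$ of positive outer measure has $\dim_H x_I(X)\ge wh_k(I)-o(w)$. The measure does not depend on $I$, and (R2) follows.

\textbf{4}. It remains to consider $t\notin K^d$. Outside $[0,1]^d$ we have $f(t)=0$. Otherwise let $n\ge1$ be the first index with $t\notin K_n^d$. In the series for $f(t)$, the terms before the $n$th are rational vectors, and the terms after it vanish. The $n$th term is a rational vector multiplied by the scalar $\varphi_n(t_1)\cdots\varphi_n(t_d)$. Thus $f$ maps the complement of $K^d$ into countably many lines. By~\eqref{between} and~\eqref{DI},
\[
\dim_p x_I(\R^d\setminus K^d)\le\#D_I+1\le wh_k(I)+o(w),
\]
and (R1) is proved.
\end{proof}

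\section{Equivalence}\label{equivalence}

To measure how badly an inequality fails, say that $S$ satisfies it \emph{with slack} $\sigma\ge0$ if the splitting exists whenever~\eqref{hyp} holds with $\sigma$ added to its left-hand side. Let $\Lambda=\sum_I\lambda_I$. Sard's theorem limits the possible failure of a rank inequality.

\begin{proposition}\label{upper}
Let $1\le k\le\infty$. Every $C^k$ manifold of dimension $d$ satisfies every inequality from $\Rk$ with slack $\Lambda d/k$.
\end{proposition}

\begin{proof}
Let the numbers $a_I$ be given. For every $s\in S$ we apply the inequality to $r_s$ and use~\eqref{tangent}:
\[
\sum_{I}\lambda_I\Bigl(r_s(I)+\frac dk\Bigr)\le R(r_s)+\frac{\Lambda d}k
\le\sum_J\mu_J\dim_p S_J+\frac{\Lambda d}k\le\sum_I\lambda_Ia_I .
\]
So the sets $S^I=\{s\colon r_s(I)+d/k\le a_I\}$ cover $S$. By~\eqref{sard}, $\dim_H S^I_I\le a_I$.
\end{proof}

For the opposite direction, suppose that $S$ realizes $h$ with error $\varepsilon$, that $h(I)>\varepsilon$ for all $I\in\mathcal I$, and that
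\begin{equation}\label{violation}
L(h)-R(h)>\sigma+\varepsilon\Bigl(\sum_I\lambda_I+\sum_J\mu_J\Bigr).
\end{equation}
Then $S$ does not satisfy the inequality with slack $\sigma$. Indeed, take positive $a_I$ slightly below $h(I)-\varepsilon$. By (R1) and~\eqref{violation} a splitting is required for these numbers, and by (R2) it does not exist.

\begin{theorem}\label{classes}
For manifolds with arbitrary block sizes the following is true.

\textup{(a)} $\Cl_1=\Ent$.

\textup{(b)} For every finite $k$, a balanced inequality belongs to $\Cl_k$ if and only if it belongs to $\Ent$.

\textup{(c)} $\Cl_\infty=\Rk$.
\end{theorem}

\begin{proof}
The inclusion $\Ent\subset\Cl_k$ follows from Shen's theorem. Suppose that $L-R$ has a value $\Delta>0$ on the entropies of some tuple. We may assume that all $H(\xi_i)$ are positive: otherwise append to each variable an independent bit with very small positive entropy. Then all $h_k(I)$ are positive.

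If $k=1$, the second term of $h_k$ in~\eqref{hk} is absent. If the inequality is balanced, this term contributes equally to $L$ and $R$. In both cases
\begin{equation}\label{gap}
L(wh_k)-R(wh_k)=w\Delta/k .
\end{equation}
The error in Theorem~\ref{construction} is $o(w)$, so~\eqref{violation} holds with $\sigma=0$ for large $w$. This proves (a) and (b).

Proposition~\ref{upper} gives $\Rk\subset\Cl_\infty$. Conversely, let some subspaces $V_i$ violate the inequality. We may assume that they are non-zero: take the direct sum of many copies of the arrangement, and add a new line to each subspace. Their rank function is realized by a linear subspace, and~\eqref{violation} holds with $\sigma=\varepsilon=0$.
\end{proof}

The same argument shows how fast the violations disappear. Let $\theta_k$ be the infimum of all $\theta\ge0$ such that every $C^k$ manifold $S$ satisfies a given inequality with slack $\theta\dim S$.

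\begin{proposition}\label{rate}
For a balanced inequality in $\Rk\setminus\Ent$ we have $\theta_k=\Theta(1/k)$. For Ingleton's inequality, $0.06/k\le\theta_k\le5/k$ for all finite $k$.
\end{proposition}

\begin{proof}
Take a violating tuple as above. The manifolds of Theorem~\ref{construction} have dimension $wH(\xi_{[m]})+o(w)$, so~\eqref{violation}, \eqref{gap} and Proposition~\ref{upper} give
\[
\frac{\Delta}{kH(\xi_{[m]})}\le\theta_k\le\frac\Lambda k .
\]
For~\eqref{ingleton} we have $\Lambda=5$, and we use the well-known example where $\xi_3,\xi_4$ are independent fair bits, $\xi_1=\min(\xi_3,\xi_4)$ and $\xi_2=\max(\xi_3,\xi_4)$. Here $H(\xi_1)=H(\xi_2)=2-\frac34\log3$, the other three terms on the left equal $H(\xi_{[4]})=2$, and all five terms on the right equal $3/2$. So $\Delta=\frac52-\frac32\log3>0.12$.
\end{proof}

\section{Hierarchy}\label{hierarchy}

The gap between the constants in Proposition~\ref{rate} is too large to separate $k$ from $k+1$. We now find inequalities for which the bound of Proposition~\ref{upper} is almost attained.

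Fix $j\ge2$, let $q=2^j-1$ and $m=2^q-1$, and identify $[m]$ with the set of non-zero vectors in $\F_2^q$. Let $I$ be a uniformly random basis of $\F_2^q$, and let $J$ be the set of non-zero vectors of a uniformly random $j$-dimensional subspace. Both sets have $q$ elements. For $\theta>0$ consider the linear inequality
\begin{equation}\label{separating}
\Ex h(I)\le4\,\Ex h(J)+\theta\,h([m]).
\end{equation}

\begin{theorem}\label{strict}
Let $1\le k<\infty$. The inequality~\eqref{separating} belongs to $\Cl_k$ if $\theta\ge1/k$, and does not belong to $\Cl_k$ if $\theta<1/k-4j/q$. In particular, for $\theta=1/(k+1)$ and large enough $j$ it is satisfied by all $C^{k+1}$ manifolds and violated by some $C^k$ manifold.
\end{theorem}

Since $j/q\to0$, this also shows that for no finite $k$ can the slack in Proposition~\ref{upper} be multiplied by a constant less than $1$.

\begin{proof}
\textbf{1}. For the counterexample, let $z$ be uniformly distributed in $\F_2^q$, and let $\xi_v$ be the inner product of $v$ and $z$. The entropy of a set of these variables is its rank over $\F_2$. By~\eqref{hk} and~\eqref{between},
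\[
h_k(I)\ge q/k,\qquad h_k(J)\le j,\qquad h_k([m])=q
\]
for all possible $I$ and $J$. If $\theta<1/k-4j/q$, then $h_k$ violates~\eqref{separating}. Theorem~\ref{construction} and~\eqref{violation} turn it into a $C^k$ counterexample.

\textbf{2}. For the positive part it is enough to show that the inequality $\Ex h(I)\le4\,\Ex h(J)$ belongs to $\Rk$. Indeed, it has $\Lambda=1$, and the term $\theta\dim_p S=\theta d$ then covers the slack $d/k$ of Proposition~\ref{upper}.

The group $\mathrm{GL}_q(\F_2)$ acts transitively on ordered pairs of distinct non-zero vectors. So a given element belongs to $I$ with probability $p=q/m$, and the same is true for $J$. Two given distinct elements both belong to $J$ with probability $q(q-1)/(m(m-1))\le p^2$. The following lemma finishes the proof.
\end{proof}

\begin{lemma}
Let $I$ and $J$ be random subsets of $[m]$ such that $\Pr[i\in I]=\Pr[i\in J]=p$ for all $i$, and $\Pr[i,i'\in J]\le p^2$ for all $i\ne i'$. Then the rank function $r$ of any subspaces $V_1,\ldots,V_m$ of $\R^d$ satisfies
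\[
\Ex r(I)\le4\,\Ex r(J).
\]
\end{lemma}

Over finite fields no constant works here. This follows from the examples of Dughmi, Kalayci and Patel~\cite{dkp}, and our set $J$ is a variant of their binary example. Over $\R$ we can change coordinates to spread the subspaces evenly, and then bound the rank by traces. This strategy comes from Forster~\cite{forster} and was applied to subspaces by Dvir and Hu~\cite{dvir-hu}. We use a regularized change of coordinates that exists for every arrangement.

\begin{proof}[Proof of the lemma]
We compare symmetric matrices in the positive semidefinite order and write $1$ for the identity matrix. For $F\ge0$ let $\psi(F)=F(1+F)^{-1}$. This matrix has the same image as $F$, and $0\le\psi(F)\le F$, $\psi(F)\le1$. We also use that $\tr(FG)\ge0$ for $F,G\ge0$, and that inversion reverses the order of positive definite matrices.

Let $\Pi_i$ be the orthogonal projector onto $V_i$, and fix $\tau>0$. The continuous map
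\[
M\mapsto 1+p\sum_i M^{1/2}\,\psi\bigl(\tau M^{-1/2}\Pi_iM^{-1/2}\bigr)\,M^{1/2}
\]
sends the compact convex set $\{M\colon 1\le M\le1+pm\tau\}$ into itself, because the $i$th summand lies between $0$ and $\tau\Pi_i$. By Brouwer's theorem it has a fixed point $M$. Put
\[
F_i=\tau M^{-1/2}\Pi_iM^{-1/2},\qquad G_i=\psi(F_i),\qquad Q=M^{-1}.
\]
Then $0\le Q\le1$, and the fixed point equation says that $p\sum_iG_i=1-Q$. Let $T=\tr(1-Q)$. A set in a subscript will denote a sum, e.g., $G_J=\sum_{i\in J}G_i$. We compare both expected ranks with $T$.

The image of $G_J$ is $M^{-1/2}\sum_{i\in J}V_i$, so its rank is $r(J)$. We have $\Ex\tr G_J=T$ and
\[
\Ex\tr (G_J^2)\le p\sum_i\tr (G_i^2)+p^2\sum_{i,i'}\tr(G_iG_{i'})\le T+\tr\bigl((1-Q)^2\bigr)\le2T .
\]
Applying the inequality $x-x^2/4\le1$ to the non-zero eigenvalues of $G_J$, we get
\begin{equation}\label{lowerJ}
\Ex r(J)\ge\Ex\tr G_J-\tfrac14\,\Ex\tr (G_J^2)\ge T/2 .
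\end{equation}

On the other hand, $1+\tau\Pi_I=M^{1/2}(Q+F_I)M^{1/2}$, and so
\[
\tr\bigl((1+\tau\Pi_I)^{-1}\bigr)=\tr\bigl(Q(Q+F_I)^{-1}\bigr)
\ge\tr\bigl(Q(1+F_I)^{-1}\bigr)\ge\tr\bigl((1+F_I)^{-1}\bigr)-T .
\]
Since $\psi(F)=1-(1+F)^{-1}$, this means that
\[
\tr\psi(\tau\Pi_I)\le T+\tr\psi(F_I)=T+\sum_{i\in I}\tr\bigl(F_i(1+F_I)^{-1}\bigr)\le T+\sum_{i\in I}\tr G_i ;
\]
the last step uses $F_I\ge F_i$. Taking expectations and using~\eqref{lowerJ}, we obtain
\[
\Ex\tr\psi(\tau\Pi_I)\le2T\le4\,\Ex r(J).
\]
Finally, as $\tau\to\infty$, the trace of $\psi(\tau\Pi_I)$ tends to the rank of $\Pi_I$, which is $r(I)$.
\end{proof}

\subsubsection*{Discussion}

The counterexamples of Theorem~\ref{construction} are almost flat. They are infinitely differentiable outside a Cantor set, and multiplying $f$ by a small positive constant does not change the dimensions. So Ingleton's inequality can be violated by an arbitrarily $C^k$-small perturbation of a coordinate subspace, although no $C^\infty$ manifold violates it.

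Theorem~\ref{classes} uses blocks of coordinates, just as rank inequalities use subspaces and not only lines. The strictness of the hierarchy does not depend on this convention. Given a counterexample from Theorem~\ref{strict}, we may treat each of its real coordinates as a separate variable, and get an inequality that separates $C^k$ from $C^{k+1}$ manifolds in the original setting of~\cite{shen}.

We do not have a complete description of the unbalanced inequalities in $\Cl_k$ for $1<k<\infty$. Also, the number of variables in Theorem~\ref{strict} grows with $k$. For four variables, adding $\theta h(1234)$ to the right-hand side of~\eqref{ingleton} and using Proposition~\ref{rate}, we see that infinitely many of the classes are different. We do not know whether all of them are.

\end{document}
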